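# A Sharp Sample Size Threshold for Edge Independence in Null Gaussian Cross-Correlation Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph canonical correlation analysis (gCCA) searches the thresholded absolute cross-correlation matrix of two data sets for dense subgraphs, and it is tuned as if the edges were independent. They are dependent even when all variables are independent. We determine when this dependence disappears. Let the data sets contain $p\le q$ mutually independent normal variables measured on $n$ subjects. Let $\pi$ be the probability that an absolute correlation exceeds the threshold, and assume that $\pi p\ge\log q\to\infty$. We prove that the thresholded absolute matrix approaches a matrix of independent entries in total variation if and only if $n\gg\pi\sqrt{pq}\log^2(e/\pi)$. Up to a logarithmic factor, the sample size therefore only has to exceed the geometric mean of the row and column degrees, which can be far below the number of variables. If the signs are kept, the condition becomes $n\gg\pi^2pq\log^2(e/\pi)$. Below these thresholds, a count of four-cycles detects the dependence. Sufficiency follows from a finite-sample theorem for general two-way latent variable arrays with uniform margins, whose two assumptions concern only a single column.

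## 1. Introduction

Many multi-omics analyses begin by correlating every variable of one data set with every variable of another and keeping the large correlations. The result is a weighted bipartite graph. The gCCA method of Park et al. (2025) extracts dense subgraphs from this graph and computes canonical correlations on them. Its theory assumes that two null correlations in the same row or column are independent. Its tuning criterion goes further and models all edge indicators as independent. Park et al. verify the first property for normal data and adopt the second as an approximation. Joint independence is also what would justify calibrating a subgraph statistic by simulating or permuting edges.

Earlier work does not say when this approximation is valid. Hero and Rajaratnam (2011) obtain Poisson limits for particular counts of large correlations. Results on the whole distribution come from the study of random geometric graphs in high dimension. Bubeck et al. (2016) found the threshold for dense graphs on one vertex set with a one-sided cutoff. Recent work on that model includes Hunter et al. (2026), Du et al. (2026) and Mao and Wee (2026). Mao et al. (2026) treat smooth kernels and conjecture that cycle counts determine the threshold in general. Bangachev and Bresler (2023) study related graphs on groups, including even kernels. In the bipartite case, Brennan et al. (2021) analyze masked Wishart matrices, and Göbel et al. (2026) give essentially tight thresholds for a one-sided cutoff at fixed edge density. The gCCA graph is bipartite, two-sided, weighted and possibly sparse, and it is used with $n$ much smaller than $p$ and $q$. We know of no sharp result for it.

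We find the threshold for mutually independent normal variables, at every density with $\pi p\ge\log q$. Table 1 lists the results, which involve no logarithmic loss. Taking absolute values reduces the required sample size from the product of the two expected degrees, $\pi p$ and $\pi q$, to their geometric mean, in both cases times $\log^2(e/\pi)$. Without thresholding, the result says that the $pq$ two-sided p-values are asymptotically jointly independent exactly when $n\gg\sqrt{pq}$.

**Table 1.** Necessary and sufficient conditions for asymptotic joint independence, for mutually independent normal variables with $p\le q$ and $\pi p\ge\log q\to\infty$.

| Entries | No threshold ($\pi=1$) | Threshold exceeded with probability $\pi$ |
|---|---|---|
| Absolute correlations (gCCA) | $n\gg\sqrt{pq}$ | $n\gg\pi\sqrt{pq}\,\log^2(e/\pi)$ |
| Signed correlations | $n\gg pq$ | $n\gg\pi^2pq\,\log^2(e/\pi)$ |

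The main tool, Theorem 1, uses no geometry. It turns two bounds on the likelihood of one column into a total variation bound for the whole array.

Section 2 sets up the model. Section 3 gives the assumptions and the theorems. Section 4 draws consequences for calibration, and Section 5 evaluates the dependence at the dimensions of a multi-omics study. Section 6 discusses limitations. The remaining proofs are in the Supplementary Materials.

## 2. Methods

### 2.1 Data structure

Let $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf Y\in\mathbb R^{n\times q}$, with $2\le p\le q$ and $n\ge4$. In the *null model*, the subjects are i.i.d. and the $p+q$ variables are mutually independent and normal.

Put $d=n-1$. After centering and scaling, the variables become independent uniform unit vectors $x_1,\dots,x_p,y_1,\dots,y_q$ in $\mathbb R^d$. The sample correlations are $R_{ij}=\langle x_i,y_j\rangle$. Each has the law of a variable $R$ with density
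$$f(r)=c_d(1-r^2)^{(d-3)/2},$$
where the normalizing constant $c_d$ increases with $d$ and is of order $\sqrt d$, with $c_d\le\sqrt d$.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.2 Background

For a threshold $\varepsilon\in[0,1)$, define
$$\pi=P(|R|>\varepsilon),\qquad \ell=\log(e/\pi),\qquad \theta_k=pq\,\pi^2\left(\frac{\ell^2}{d}\right)^k\quad(k=1,2).$$
The index $k=1$ refers to signed correlations and $k=2$ to absolute correlations. The weighted matrices and the graphs are
$$A^{(1)}_{ij}=R_{ij}I(|R_{ij}|>\varepsilon),\quad A^{(2)}_{ij}=|A^{(1)}_{ij}|,\quad D^{(1)}_{ij}=I(R_{ij}>\varepsilon),\quad D^{(2)}_{ij}=I(|R_{ij}|>\varepsilon).$$
gCCA extracts its subgraphs from $\mathbf A^{(2)}$ and selects its tuning parameter with a Bernoulli model for $\mathbf D^{(2)}$.

For a random matrix $\mathbf A$, let $\Delta(\mathbf A)$ be the total variation distance between its law and the product of the laws of its entries. Applying a function to every entry cannot increase $\Delta$. In particular, $\Delta(\mathbf D^{(k)})\le\Delta(\mathbf A^{(k)})$.

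### 2.3 Latent arrays

Let $x=(x_1,\dots,x_p)$ and $(y_1,\dots,y_q)$ be independent i.i.d. samples from two arbitrary probability spaces. Given these, let the $A_{ij}$ be independent with laws $W(\cdot\mid x_i,y_j)$ on a finite alphabet $\mathcal A$. We call $\mathbf A$ a *latent array with uniform margins* if
$$P(A_{ij}=a\mid x_i)=P(A_{ij}=a\mid y_j)=\nu(a)>0\qquad(a\in\mathcal A).$$
In the null model, $A_{ij}=\psi(R_{ij})$ is such an array for every function $\psi$ with finitely many values.

Put $\kappa_a(x_i,y)=W(a\mid x_i,y)/\nu(a)-1$. Given $x$, the columns are i.i.d., and their density with respect to $\nu^p$ is
$$L_x(a)=E_y\prod_{i=1}^p\{1+\kappa_{a_i}(x_i,y)\}=1+\sum_{|S|\ge2}\Phi_S(x;a),\qquad \Phi_S(x;a)=E_y\prod_{i\in S}\kappa_{a_i}(x_i,y).$$
The function $\Phi_S$ depends only on the coordinates in $S\subset[p]$. For $i\in S$, it has mean zero in $x_i$ and also in $a_i$. For functions of $a$, we write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu^p)$.

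### 2.4 The four-cycle statistic

Let $\chi_{ij}=\chi(R_{ij})$ be $D^{(k)}_{ij}$ standardized to mean zero and variance one. The bipartite analogue of the signed triangle count of Bubeck et al. (2016) is
$$\mathcal T=\sum_{i<i'}\sum_{j<j'}\chi_{ij}\chi_{ij'}\chi_{i'j}\chi_{i'j'}.$$
With independent entries, $\mathcal T$ has mean zero and variance $N_4=\binom p2\binom q2$. In the null model its mean is $N_4\tau$, where
$$\tau=E\,K(y_1,y_2)^2,\qquad K(y,y')=E\{\chi(\langle x_1,y\rangle)\chi(\langle x_1,y'\rangle)\}.$$

## 3. Theoretical Properties

### 3.1 Assumptions

Fix $\sigma>0$ and an integer $s_0\ge2$. Write $w_s=s!\,\sigma^s$ and $U_x=\sum_{2\le|S|\le s_0}\Phi_S(x;\cdot)$. The first assumption controls the low-order terms of the column likelihood.

**Assumption 1.** If $2\le|S|=s\le s_0$, then $E\|\Phi_S\|^{16}\le w_s^8$.

The second says that the other terms are negligible once atypical columns are discarded.

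**Assumption 2.** There is a set $\mathcal B\subset\mathcal A^p$ such that $E\|1_{\mathcal B}L_x-1-U_x\|^2\le q^{-8}$.

Subsections 7.3 and 7.4 verify both assumptions for discretized correlations under the conditions of Theorem 2.

### 3.2 Theoretical results

We truncate $U_x$ at many levels. Let $E_i$ denote averaging over $x_i$, and put $\Pi_S=\prod_{i\in S}(\mathrm{Id}-E_i)$. For $T=1,2,4,\dots$, define
$$\Phi_S^T=\Pi_S\left[\Phi_S\,I(\|\Phi_S\|^2\le Tw_{|S|})\right],\qquad U_x^T=\sum_{2\le|S|\le\min(s_0,T)}\Phi^T_S.$$
Thus $U_x^1=0$. For an independent copy $x'$ of $x$, put $F=\langle U_x,U_{x'}\rangle$ and $F_T=\langle U_x^T,U_{x'}^T\rangle$.

The first lemma bounds the moments of $F_T$. The level $T$ limits the order of the moment but does not appear in the bound.

**Lemma 1.** *Suppose that Assumption 1 holds and $p\sigma\le c$. Then $EF^2\le Cp^2\sigma^4$. For every even $m\ge2$ with $mT^3\le p$, we have $EF_T^m\le(Cp\sigma^2m)^m$.*

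**Theorem 1.** *Let $2\le p\le q$, and let $\mathbf A$ be a latent array with uniform margins that satisfies Assumptions 1 and 2. Then*
$$\Delta(\mathbf A)\le C\,(pq\sigma^2+1/q).$$
*The constant does not depend on the latent spaces, the alphabet or $s_0$.*

**Proof sketch.** A conditional second moment argument reduces the claim to a bound on $Ee^{qF}$. The Cauchy–Schwarz inequality gives only $qF\lesssim p\cdot pq\sigma^2$, which is too large by a factor of $p$. To bound $P(qF>u)$, we truncate at the level $T\approx(p/u)^{1/3}$. The truncation error is then below $u/2$, while Lemma 1 still supplies moments of order $u$.

*Proof.* Put $\theta=pq\sigma^2$. We may assume that $\theta$ is below a small absolute constant. Note that $(p\sigma)^2\le\theta$.

First, we define a good event for $x$. The operator $\Pi_S$ fixes $\Phi_S$ and is a contraction in mean square. Assumption 1 gives $E\|\Phi_S\|^2\le w_s$ and $E[\|\Phi_S\|^2;\|\Phi_S\|^2>Tw_s]\le w_sT^{-7}$. Since $\binom psw_s\le(p\sigma)^s$, orthogonality yields
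$$qE\|U_x-U_x^T\|^2\le q\Big\{T^{-7}\sum_{s\ge2}(p\sigma)^s+\sum_{s>T}(p\sigma)^s\Big\}\le C\theta pT^{-7}.$$
Let $c_1=1/192$, and let $\mathcal G$ be the set of $x$ such that
$$\|1_{\mathcal B}L_x-1-U_x\|\le q^{-3}\quad\text{and}\quad q\|U_x-U_x^T\|^2\le c_1pT^{-6}\ \text{ for all }T=1,2,4,\dots.$$
Markov's inequality and a sum over $T$ give $P(\mathcal G^c)\le C\theta+q^{-2}$.

Let $\mathcal G_2$ be the event that both $x$ and $x'$ lie in $\mathcal G$. On $\mathcal G_2$, the Cauchy–Schwarz inequality gives
$$q|F|\le c_1p,\qquad q|F-F_T|\le3c_1pT^{-3}.\tag{1}$$

Next, we bound the tail of $qF$. For $1\le u\le c_1p$, take $m=2\lceil u\rceil\in[2u,4u]$. Let $T$ be the largest power of two with $4uT^3\le p$. Then $mT^3\le p<32uT^3$, so (1) gives $q|F-F_T|\le u/2$. By Lemma 1,
$$P(\mathcal G_2,\ qF>u)\le\frac{E(qF_T)^m}{(u/2)^m}\le(C\theta)^{2u}.\tag{2}$$
For $u>c_1p$, the left side is zero by (1). Integrating (2) gives $E[e^{qF};\mathcal G_2,\,qF>1]\le C\theta^2$. Since $e^v\le1+v+v^2$ for $v\le1$ and $E(qF)^2\le C\theta^2$, we obtain
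$$E[e^{qF};\mathcal G_2]\le P(\mathcal G)^2+qE[F;\mathcal G_2]+C\theta^2.$$
Because $EU_x=0$,
$$E[F;\mathcal G_2]=\|E[U_x;\mathcal G]\|^2=\|E[U_x;\mathcal G^c]\|^2=E[F;\,x,x'\notin\mathcal G]\le P(\mathcal G^c)\sqrt{EF^2}.$$
Hence
$$E[e^{qF};\mathcal G_2]\le P(\mathcal G)^2+C(\theta^2+q^{-2}).\tag{3}$$

Lastly, let $Q=\nu^{pq}$, and define
$$\Lambda(\mathbf A)=E_x\Big[1_{\mathcal G}(x)\prod_{j=1}^q(1_{\mathcal B}L_x)(A_{\cdot j})\Big].$$
This function is nonnegative and at most the density of $\mathbf A$ with respect to $Q$. On $\mathcal G$ we have $\langle1_{\mathcal B}L_x,1\rangle\ge1-q^{-3}$, so $E_Q\Lambda\ge P(\mathcal G)(1-q^{-2})$. We also have $\|1+U_x\|\le2$ on $\mathcal G$, so that on $\mathcal G_2$,
$$0\le\langle1_{\mathcal B}L_x,1_{\mathcal B}L_{x'}\rangle\le1+F+5q^{-3}.$$
Raising this to the power $q$ gives $E_Q\Lambda^2\le e^{5/q^2}E[e^{qF};\mathcal G_2]$. By (3), $\mathrm{Var}_Q\Lambda\le C(\theta^2+q^{-2})$. Therefore
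$$\Delta(\mathbf A)\le E_Q(1-\Lambda)_+\le1-E_Q\Lambda+\sqrt{\mathrm{Var}_Q\Lambda}\le C(\theta+1/q).\qquad\square$$

We now return to the null model. Call $\psi:[-1,1]\to\mathcal A$ a *quantizer of order $k$* if $\mathcal A$ is finite and contains a symbol $0$, $P\{\psi(R)\ne0\}\le\pi$, and $\psi$ is even when $k=2$. For unit vectors $x_1,\dots,x_s$ with Gram matrix $\Gamma$, put
$$\eta=\|\Gamma-I\|_{\rm op}+\sqrt{s/d}.$$
The next lemma shows why absolute values help: each coordinate of $\Phi_S$ gains a factor $\eta^2$ in squared norm, instead of $\eta$.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\psi$ be a quantizer of order $k$, let $s\ge2$, and suppose that $\eta\le c_0$. Then there is $g:\mathcal A\to[0,\infty)$ such that*
$$|\Phi_{[s]}(x;a)|\le\prod_{i=1}^sg(a_i)\ \text{ for all }a,\qquad\sum_{a\in\mathcal A}\nu(a)g(a)^2\le C\pi(\ell\eta)^ke^{C\ell\eta}.$$

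**Theorem 2.** *In the null model, suppose that $\pi\sqrt{pq}\ge\log q$. Then*
$$\Delta(\mathbf A^{(2)})\le C\left(\frac{pq\,\pi^2\ell^4}{n^2}+\frac1q\right),\qquad\Delta(\mathbf A^{(1)})\le C\left(\frac{pq\,\pi^2\ell^2}{n}+\frac1q\right).$$

*Proof.* We may assume that $q\ge3$ and that $\theta_k$ is below a small absolute constant. Then $d\ge C_*\pi\sqrt{pq}\,\ell^2$, where $C_*$ is as large as we wish. Considering separately whether or not $\pi\le q^{-1/4}$ shows that $\pi\sqrt{pq}\,\ell^2\ge c\log^2q$. After adjusting $C_*$,
$$d\ge C_*\ell^2(p\pi+\log q),\qquad d\ge C_*\log^2q,\qquad\pi\ge1/q.\tag{4}$$

Define $r_*$ by $P(|R|>r_*)=q^{-3}$, and replace every entry of absolute value above $r_*$ by zero. Under either of the two laws being compared, this changes the matrix with probability at most $1/q$.

Now partition the nonzero values into finitely many intervals, with zero as a separate symbol. The result is $\psi(R_{ij})$ for a quantizer $\psi$ of order $k$ that vanishes on $\{|r|>r_*\}$. Subsections 7.3 and 7.4 show that every such quantizer satisfies Assumptions 1 and 2 with
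$$s_0=\lceil20\log q\rceil,\qquad\sigma=C\pi(\ell^2/d)^{k/2}.\tag{5}$$
Theorem 1 gives the bound $C(\theta_k+1/q)$, uniformly in the partition. Total variation distance is the limit of its values along refining finite partitions that generate the Borel sets, so the same bound holds without discretization. $\square$

The converse rests on the first two moments of $\mathcal T$.

**Lemma 3.** *In the null model, suppose that $\pi\le1/2$ and $\pi p\ge1$, and put $\vartheta=pq\tau$. Then*
$$\vartheta\ge c\min(\theta_k,\ \pi^2pq),\qquad\frac{\mathrm{Var}\,\mathcal T}{(N_4\tau)^2}\le C\left\{\frac1{(\pi p)^2}+\frac1\vartheta+\frac1{\vartheta^2}\right\}.$$

**Theorem 3.** *Consider a sequence of null models with $p\le q$, $q\to\infty$ and $\pi p\ge\log q$. For $k=1,2$,*

1. *$\Delta(\mathbf A^{(k)})\to0$ if and only if $\theta_k\to0$;*
2. *$\Delta(\mathbf A^{(k)})\to1$ if $\theta_k\to\infty$.*

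*If $\pi\le1/2$, both statements also hold for the graph $\mathbf D^{(k)}$.*

*Proof.* If $\theta_k\to0$, Theorem 2 applies.

For the other claims, it suffices to treat $\mathbf D^{(k)}$ with $\pi\le1/2$ and $\pi p\to\infty$. Indeed, when $\pi>1/2$ we can threshold $\mathbf A^{(k)}$ again at the median of $|R|$, which changes $\pi$ and $\theta_k$ by bounded factors.

Let $Q$ be the law with independent entries. Then $E_Q\mathcal T^2/(N_4\tau)^2\le16/\vartheta^2$. If $\theta_k\to\infty$, Lemma 3 gives $\vartheta\to\infty$. By Chebyshev's inequality, the event $\{\mathcal T>N_4\tau/2\}$ then has probability tending to one in the null model and to zero under $Q$.

Finally, the Cauchy–Schwarz inequality gives
$$(N_4\tau)^2=(E\mathcal T-E_Q\mathcal T)^2\le2\Delta(\mathbf D^{(k)})\,(E\mathcal T^2+E_Q\mathcal T^2).$$
If $\theta_k$ is bounded away from zero along a subsequence, so is $\vartheta$. By Lemma 3, $\Delta(\mathbf D^{(k)})$ is then bounded away from zero along that subsequence. $\square$

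## 4. Calibration with Independent Edges

A total variation bound covers every statistic at once, including those produced by adaptive searches.

**Corollary 1.** *In the null model, suppose that $\pi\sqrt{pq}\ge\log q$. Any test based on $\mathbf A^{(2)}$ that has level $\alpha$ when the entries are independent with the same marginal law has level at most $\alpha+C(\theta_2+1/q)$.*

This follows directly from Theorem 2. An example is the test that runs the gCCA search and its tuning step, records the objective, and compares it with the values obtained after randomly permuting the entries.

The condition $\theta_2\to0$ cannot be dropped. Under the assumptions of Theorem 3, with $\pi\le1/2$ and $\theta_2\to\infty$, the four-cycle test calibrated with independent edges rejects the true null model with probability tending to one.

Normality can be arranged by the randomized normal scores of Bell and Doksum (1965). Replace each variable by a fresh standard normal sample put in the same rank order. For mutually independent continuous variables, the transformed data follow the null model exactly.

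## 5. Implications for Multi-omics Data

The glioblastoma study of Park et al. (2025) has $n=278$, $p=6427$ and $q=8196$. We do not reanalyze these data. We only evaluate the null dependence at these dimensions.

Measured in standard deviations of the independent-edge model, the mean of $\mathcal T$ is $\sqrt{N_4}\,\tau$. Inequality (11) below gives a lower bound for it. Approximating $\sqrt d\,R$ by a standard normal variable turns that bound into
$$\frac{pq}{4d^2}\cdot\frac{\{2z\phi(z)\}^4}{\pi^2(1-\pi)^2},$$
where $\phi$ is the normal density and $z$ is its upper $\pi/2$ quantile. The value is about 200 at $\pi=0.05$, about 50 at $\pi=0.01$ and about 3 at $\pi=0.001$. At conventional thresholds, the graph would thus show a large excess of four-cycles even if all variables were independent. The excess falls quickly as the threshold is raised.

## 6. Discussion

For mutually independent normal variables with $\pi p\ge\log q\to\infty$, the independent-edge description of the null gCCA graph is asymptotically correct exactly when $n\gg\pi\sqrt{pq}\log^2(e/\pi)$.

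Without thresholding and with $p=q$, this is within a constant factor of a deterministic obstruction. If $n\le p$, the matrix $\mathbf R$ is singular, so some choice of signs makes $|\mathbf R|$ singular, and $\Delta(|\mathbf R|)=1$. Theorem 2 gives $\Delta(|\mathbf R|)\le C(p^2/n^2+1/p)$.

Our theorems on correlations concern the null model. When some variables are associated, they apply to the submatrix formed by the remaining variables, provided that those are mutually independent. We do not treat correlation within a data set, the joint law of a planted block and its background, or densities with $\pi\sqrt{pq}<\log q$. The limit of $\Delta$ when $\theta_k$ tends to a positive constant also remains open.

## References

Bangachev, K. and Bresler, G. (2023). Random algebraic graphs and their convergence to Erdős–Rényi. arXiv:2305.04802.

Bell, C. B. and Doksum, K. A. (1965). Some new distribution-free statistics. *Annals of Mathematical Statistics* **36**, 203–214.

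Brennan, M., Bresler, G., and Huang, B. (2021). De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011.

Bubeck, S., Ding, J., Eldan, R., and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms* **49**, 503–532.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

Du, H., Mao, C., Sun, N., Wu, Y., and Xu, J. (2026). Sharp detection thresholds for random geometric graphs with polynomial average degrees. arXiv:2610.08517.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* **20**, 1893–1901.

Göbel, A., Pappik, M., and Schiller, L. (2026). Information-theoretic thresholds for bipartite latent-space graphs under noisy observations. arXiv:2602.11129.

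Hero, A. and Rajaratnam, B. (2011). Large-scale correlation screening. *Journal of the American Statistical Association* **106**, 1540–1552.

Hunter, Z., Milojević, A., and Sudakov, B. (2026). Distinguishability threshold for random geometric graphs. arXiv:2607.22480.

Jabin, P.-E. and Wang, Z. (2018). Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. *Inventiones Mathematicae* **214**, 523–591.

Mao, C. and Wee, T. L. H. (2026). Optimal detection of geometry in random graphs and kernel matrices at critical thresholds. arXiv:2610.15272.

Mao, C., Wu, Y., and Xu, J. (2026). Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture. arXiv:2602.14998.

Park, H., Bai, S., Ye, Z., Lee, H., Ma, T., and Chen, S. (2025). Graph canonical correlation analysis. arXiv:2502.01780.

## 7. Supplementary Materials

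### 7.1 Proof of Lemma 1

The variables $\langle\Phi_S(x),\Phi_S(x')\rangle$ are centered and uncorrelated, with second moments at most $w_s^2$. Thus $EF^2\le\sum_{s=2}^pp^ss!\,\sigma^{2s}$. Consecutive terms have ratio at most $(p\sigma)^2$, which proves the first claim.

For the second claim, we count index patterns in which no index occurs only once, as Jabin and Wang (2018) do for bounded kernels. Write $F_T=\sum_SJ_S$ with $J_S=\langle\Phi_S^T(x),\Phi_S^T(x')\rangle$. Each $J_S$ is a function of the independent pairs $(x_i,x_i')$, $i\in S$, and has mean zero in each pair. Moreover,
$$EJ_S^2\le w_s^2,\qquad|J_S|\le4^sTw_s.$$

Consider sets $S_1,\dots,S_m$ of sizes $s_1,\dots,s_m$. Let $N=\sum s_l$, and let $v$ be the size of their union. The mean of $\prod_lJ_{S_l}$ vanishes unless every index of the union lies in at least two of the sets. In that case $v\le N/2$, and we can remove at most $N-2v$ sets so that every index lies in at most two of the remaining ones.

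Bound the removed factors by their suprema. The generalized Hölder inequality of Finner (1992) states that $E\prod|J_l|\le\prod(EJ_l^2)^{1/2}$ when each independent coordinate appears in at most two factors. Therefore
$$\Big|E\prod_lJ_{S_l}\Big|\le4^NT^{N-2v}\sigma^N\prod_ls_l!.$$
For given sizes and $v$, there are at most $(ep/v)^vv^N/\prod s_l!$ tuples. At most $2^N$ size vectors have sum $N$. Hence
$$EF_T^m\le\sum_{N=2m}^{mT}(8\sigma)^N\sum_{1\le v\le N/2}(epv)^v(vT)^{N-2v}.$$
Since $vT^2\le mT^3\le p$, we have $vT\le\sqrt{pv}$. The right side is then at most $\sum_{N=2m}^{mT}(C\sigma^2pN)^{N/2}$. As $mT\le p$, consecutive terms have ratio at most $Cp\sigma\le1/2$. The sum is at most twice its first term, which proves the claim. $\square$

### 7.2 Proof of Lemma 2

Put $Z(r)=-(d/4)\log(1-r^2)$, so that $Z(r)\ge dr^2/4$. We have $Ee^{Z(R)}=c_d/c_{d/2}\to\sqrt2$. The condition $\eta\le c_0$ forces $d\ge2/c_0^2$, so for small $c_0$,
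$$Ee^{Z(R)}\le2.\tag{6}$$

For uniform $y$, the vector $r=(\langle x_i,y\rangle)_{i\le s}$ has density
$$f_\Gamma(r)=c_dc_{d-1}\cdots c_{d-s+1}(\det\Gamma)^{-1/2}(1-\zeta)_+^{(d-s-2)/2},\qquad\zeta=r^\top\Gamma^{-1}r.$$
Suppose that $0<\zeta<1$. Since $r_i^2\le\zeta$, concavity gives $\log(1-r_i^2)\ge(r_i^2/\zeta)\log(1-\zeta)$. Summing over $i$ and using $|r|^2\le\|\Gamma\|_{\rm op}\zeta$, we obtain, for every nonsingular $\Gamma$,
$$1-\zeta\le\prod_i(1-r_i^2)^{1/\|\Gamma\|_{\rm op}}.\tag{7}$$
Let $h(r)=f_\Gamma(r)/\prod_if(r_i)$ and $Z_i=Z(r_i)$. By (7),
$$h(r)\le2^s\exp\Big(2\eta\sum_iZ_i\Big).\tag{8}$$

Define an operator on functions of one variable by
$$\mathcal D\varphi(r)=\begin{cases}\varphi(r)-\varphi(0),&k=1,\\ \tfrac12\{\varphi(r)+\varphi(-r)\}-\varphi(0),&k=2.\end{cases}$$
The function $\kappa_a(r)=I\{\psi(r)=a\}/\nu(a)-1$ has mean zero, and it is even when $k=2$. Hence
$$\Phi_{[s]}(x;a)=\int\mathcal D^{\otimes s}h(r)\prod_i\kappa_{a_i}(r_i)f(r_i)\,dr.$$
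We claim that
$$|\mathcal D^{\otimes s}h(r)|\le\prod_iG(r_i),\qquad G=C\{\eta(1+Z)\}^{k/2}e^{C\eta Z}.\tag{9}$$

*Case (i): $|r|^2>1/4$.* Then $\sum Z_i\ge d/16$. With $\delta=\sqrt{s/d}\le\eta$, we have $\exp(16\delta\sum Z_i)\ge e^{s/\delta}\ge\delta^{-s}$. Thus $1\le\prod_i\eta e^{16\eta Z_i}$. By (8), $|\mathcal D^{\otimes s}h|\le4^s\exp(2\eta\sum Z_i)$. Multiplying the two inequalities proves (9).

*Case (ii): $|r|^2\le1/4$.* Let $\varrho=(\eta d)^{-1/2}$ and $B=\{i:|r_i|\le\varrho\}$. Let $u$ be a real vector supported outside $B$, with $u_i\in\{0,\pm r_i\}$. Let $v$ be a complex vector supported on $B$, with $|v_i|\le\varrho$. Then $|v|^2\le s/(\eta d)\le\eta$.

Put $\omega=|u|^2+|v|^2$. At the point $u+v$ we have $\zeta=|u|^2+v^\top v+O(\eta\omega)$, so $|\zeta|\le1/2$. Thus $h(u+v)$ extends holomorphically in $v$ to this polydisc. Since $|u|^2|v|^2$ and $|v|^4$ are at most $\eta\omega$,
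$$1-\zeta=(1-|u|^2)\,\{1+O(\eta\omega)\}\prod_{i\in B}(1-v_i^2).$$
Also $1-|u|^2\le\prod_i(1-u_i^2)$. Substituting into the definition of $h$, and using $s\le\eta d$ and $\eta d|v|^2\le s$, gives
$$|h(u+v)|\le2^se^{C(\eta d+s)\omega}\le C^se^{C\eta d|u|^2}.$$

Consequently $\mathcal D^{\otimes s}h$ is holomorphic in the coordinates of $B$ and is bounded by $C^s\exp(C\eta\sum_{i\notin B}Z_i)$. It vanishes to order $k$ at $v_i=0$ for each $i\in B$. The Schwarz lemma, applied to each of these coordinates, supplies the extra factor $\prod_{i\in B}(|r_i|/\varrho)^k$. The corresponding factors for $i\notin B$ exceed one and may be included. As $(r_i/\varrho)^2\le4\eta Z_i$, this proves (9).

Now set $g(a)=E\{|\kappa_a(R)|G(R)\}$ and $H=\{\psi(R)\ne0\}$. The first bound of the lemma follows from (9). For $a\ne0$ we have $g(a)\le E[G\mid\psi=a]+EG$, while $g(0)=E[G;H]+P(H)E[G\mid H^c]$. By Jensen's inequality,
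$$\sum_a\nu(a)g(a)^2\le4E[G^2;H]+4\pi EG^2.$$
For small $c_0$ we have $G^2\le C\eta^ke^{Z/2}$. So (6) gives $EG^2\le C\eta^k$ and $E[G^2;Z>2\ell]\le C\eta^ke^{-\ell}\le C\pi\eta^k$. Finally, $E[G^2;H,Z\le2\ell]\le C\pi(\ell\eta)^ke^{C\ell\eta}$. $\square$

### 7.3 Proof of the statement in Assumption 1 for Gaussian data

We work under (4), with $\theta_k$ small and a quantizer that vanishes on $\{|r|>r_*\}$. Let $2\le s\le s_0$ and $S=[s]$.

With probability at least $1-2e^{-u^2/2}$, all singular values of a $d\times s$ standard normal matrix lie within $\sqrt s+u$ of $\sqrt d$ (Davidson and Szarek, 2001, Theorem II.13). Its column norms lie between its extreme singular values. Normalizing the columns therefore gives
$$\min(\eta,1)\le C(\sqrt s+\xi)/\sqrt d,\qquad\text{where }\xi\ge0,\ P(\xi>u)\le2e^{-u^2/2}.\tag{10}$$

By (4), $\ell\sqrt{s/d}\le1$. On $\{\eta\le c_0\}$ we thus have $\ell s\eta\le C(s+\sqrt s\,\xi)$ and $\eta\le C\sqrt{s/d}\,e^{\xi/\sqrt s}$. Lemma 2 and $Ee^{C\sqrt s\xi}\le e^{C's}$ yield
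$$E[\|\Phi_S\|^{16};\eta\le c_0]\le\{C\pi(\ell^2s/d)^{k/2}\}^{8s}.$$

On the complement we use a crude bound. We have $\nu(0)\ge q^{-3}$. Wherever $\psi\ne0$, we have $f\ge f(r_*)\ge q^{-3}/2$. Every marginal density of $f_\Gamma$ is at most $d^{s/2}(\det\Gamma)^{-1/2}$, because principal minors of $\Gamma$ are at least $\det\Gamma$. So the likelihood ratio of the first $s$ entries of a column is at most $(2q^3\sqrt d)^s(\det\Gamma)^{-1/2}$. The same bound holds for $\|\Phi_S\|$, since $\Phi_S$ is an orthogonal projection of that ratio.

By Gram–Schmidt orthogonalization, $\det\Gamma$ is a product of independent $\mathrm{Beta}\{(d-i+1)/2,(i-1)/2\}$ variables, $2\le i\le s$. Since $s/d$ is small, $E(\det\Gamma)^{-16}\le2^s$. Also $P(\eta>c_0)\le2e^{-cd}$ by (10). The Cauchy–Schwarz inequality gives
$$E[\|\Phi_S\|^{16};\eta>c_0]\le(qd)^{Cs}e^{-cd}\le(\pi/d)^{8s}.$$
The last step uses $s\le s_0$, $\pi\ge1/q$ and $d\ge C_*\log^2q$.

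Since $s^{ks/2}\le e^ss!$, the two bounds prove Assumption 1 with $\sigma$ as in (5). $\square$

### 7.4 Proof of the statement in Assumption 2 for Gaussian data

We keep the setting of Subsection 7.3, so that $p\sigma\le1/2$. Write $|a|_0$ for the number of nonzero entries of $a$. Put
$$m_0=\lceil6p\pi\rceil+2s_0,\qquad\mathcal B=\{a:|a|_0\le m_0\}.$$
The quantity in Assumption 2 equals
$$E\|1_{\mathcal B^c}(1+U_x)\|^2+E\|1_{\mathcal B}(L_x-1-U_x)\|^2.$$
For fixed $a$, the terms $\Phi_S(x;a)$ are centered and orthogonal as functions of $x$.

If $a\notin\mathcal B$ and $|S|\le s_0$, then more than $m_0-s_0$ entries outside $S$ are nonzero. By the Chernoff bound, this has probability at most $2^{-s_0}$. The first term is therefore at most $2^{-s_0}\{1+\sum_{s\ge2}(p\sigma)^s\}\le2^{1-s_0}$.

For the second term we compare with an array that has $2p$ rows. Let $L'$ be its column likelihood, and define
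$$\Xi=E\|L'\,I(|a|_0\le3m_0)\|^2,\qquad V_s=\sum_{a\in\mathcal A^s,\ |a|_0\le m_0}\nu^s(a)\,E\Phi_{[s]}(x;a)^2.$$
At most $2m_0$ entries outside a given set are nonzero with probability at least $1/2$. Hence $\Xi\ge\frac12\sum_s\binom{2p}sV_s$. Since $\binom{2p}s\ge2^s\binom ps$, the second term is at most
$$\sum_{s>s_0}\binom psV_s\le2^{1-s_0}\Xi.$$
It suffices to show that $\Xi\le6$, because $14\cdot2^{-s_0}\le q^{-8}$.

For independent uniform $y$ and $y'$, put $t=\langle y,y'\rangle$, which has the law of $R$. Let $P_t(a)$ be the probability over $x_1$ that $\psi(\langle x_1,y\rangle)=\psi(\langle x_1,y'\rangle)=a$. Put
$$\alpha=\sum_{a\ne0}\frac{P_t(a)}{\nu(a)},\qquad\beta=\frac{P_t(0)}{\nu(0)}\le1.$$
Expanding the square in $\Xi$ gives
$$\Xi=E\sum_{j\le3m_0}\binom{2p}j\alpha^j\beta^{2p-j}.$$
Apply Lemma 2 to the pair $(y,y')$, for which $\eta=|t|+\sqrt{2/d}$. If $\eta\le c_0$, it gives $P_t(a)/\nu(a)\le\nu(a)\{1+g(a)^2\}$, so
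$$\alpha+\beta\le1+\gamma,\qquad\alpha\le\pi+\gamma,\qquad\gamma=C\pi(\ell\eta)^ke^{C\ell\eta}.$$
By (4), $\sqrt{2/d}\le c_0/(2\ell)$.

*Case (i): $|t|\le c_0/(2\ell)$.* Since $p\pi(\ell^2/d)^{k/2}\le\sqrt{\theta_k}$, the sum in $\Xi$ is at most
$$e^{2p\gamma}\le\exp\{C\sqrt{\theta_k}\,(1+dt^2)\}\le e^{1+Z(t)}.$$

*Case (ii): $|t|>c_0/(2\ell)$.* We first show that $\alpha\le C/(1-t^2)$ for all $t$. By (7),
$$f_\Gamma(r,r')\le c_d^2(1-t^2)^{-1/2}\varphi(r)\varphi(r'),\qquad\varphi(r)=(1-r^2)^{(d-4)/(2+2|t|)}.$$
The Cauchy–Schwarz inequality on each cell $\{\psi=a\}$ gives
$$\alpha\le\frac{c_d^2}{\sqrt{1-t^2}}\int\frac{\varphi^2}f=\frac{c_d}{\sqrt{1-t^2}}\int_{-1}^1(1-r^2)^{\mu-1/2}dr,\qquad\mu=\frac{(d-4)(1-|t|)}{2(1+|t|)}.$$
The last integral is at most $2/\sqrt\mu$, which proves the bound.

Use this bound for $|t|>c_0/2$ and $\alpha\le\pi+\gamma$ otherwise. As $\ell|t|\ge c_0/2$, in both ranges we obtain $\alpha\le\pi\lambda$ with $\lambda=e^{C\ell^2t^2}/(1-t^2)$. The sum in $\Xi$ is then at most
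$$\lambda^{3m_0}(1+\pi)^{2p}\le(e\lambda)^{3m_0}\le\exp\{Cm_0\ell^2Z(t)/d\}\le e^{Z(t)},$$
where the last step uses (4).

The two cases and (6) give $\Xi\le2e<6$. $\square$

### 7.5 Proof of Lemma 3

*The mean.* The number $\tau$ is the sum of the fourth powers of the eigenvalues of the integral operator with kernel $\chi(\langle x,y\rangle)$. By the Funk–Hecke formula, the spherical harmonics of degrees one and two are eigenfunctions. Their eigenvalues and multiplicities give
$$\tau\ge d\,[E\{\chi(R)R\}]^4,\qquad\tau\ge\frac{(d-1)(d+2)}2\left[\frac{E\{\chi(R)(dR^2-1)\}}{d-1}\right]^4.\tag{11}$$

If $\varepsilon+d^{-1/2}\le2^{-1/2}$, integrating $f$ over $[\varepsilon,\varepsilon+d^{-1/2}]$ gives $\pi\ge ce^{-2d\varepsilon^2}$. Otherwise $d\varepsilon^2\ge d/4-1$. In either case,
$$d\varepsilon^2\ge c\min(\ell,d)-C.$$
Since $\pi\le1/2$, both $d\varepsilon^2$ and $E[dR^2-1\mid|R|>\varepsilon]$ are at least their values when $\varepsilon$ is the median of $|R|$. Those values are positive for each $d\ge3$ and have positive limits as $d\to\infty$. Combined with the last display, this shows that both quantities are at least $c\min(\ell,d)$.

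The first bound in (11) for $k=1$, and the second for $k=2$, now give
$$\tau\ge c\pi^2\{\min(\ell,d)^2/d\}^k.$$
Let $C_1$ be a large absolute constant. If $d>C_1\ell^2$, then $\vartheta\ge c\theta_k$. If $d\le C_1\ell^2$, then $\tau\ge c\pi^2$. This proves the first claim.

*The fourth moment of $K$.* We show that
$$EK^4\le C\tau^2/\pi^2.\tag{12}$$
If $d\le C_1\ell^2$, this follows from $|K|\le1$ and $\tau\ge c\pi^2$.

Otherwise, apply Lemma 2 to the binary quantizer that defines $\mathbf D^{(k)}$. For this quantizer, $K(y,y')=\sum_a\nu(a)\Phi_{[2]}(y,y';a,a)$. So $|K|\le C\pi(\ell\eta)^ke^{C\ell\eta}$ when $\eta\le c_0$. By (10) with $s=2$,
$$EK^4\le C\pi^4(\ell^2/d)^{2k}+2e^{-cd}\le C\tau^2.$$
This proves (12). By the Cauchy–Schwarz inequality, also $E|K|^3\le C\tau^{3/2}/\pi$.

*The variance.* A fraction at most $Cp^{-u}q^{-v}$ of the pairs of four-cycles share exactly $u$ rows and $v$ columns. If $u+v\le1$, their covariance is zero by rotation invariance. Otherwise it is at most the mean $M_{uv}$ of their product.

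Since $\chi$ takes two values, $\chi^2=1+b\chi$ with $b^2\le2/\pi$. Integrating out the unshared vertices gives
$$M_{20}=M_{02}=EK^4,\qquad M_{21}=M_{12}=\tau+b^2EK^3,\qquad M_{22}=1+b^4\tau.$$
For one shared row and one shared column, the Cauchy–Schwarz inequality gives
$$M_{11}=E\Big[\chi_{11}^2\big\{E_{y'}\chi(\langle x_1,y'\rangle)K(y',y_1)\big\}^2\Big]\le\tau.$$
Using $p\le q$ and (12), we conclude that
$$\frac{\mathrm{Var}\,\mathcal T}{(N_4\tau)^2}\le C\left\{\frac1{(\pi p)^2}+\frac1\vartheta+\frac1{\pi p\cdot\pi\sqrt{pq}\,\sqrt\vartheta}+\frac1{\vartheta^2}+\frac1{\pi^2pq\,\vartheta}\right\}.$$
Since $\pi\sqrt{pq}\ge\pi p\ge1$, the third and fifth terms are each at most the sum of the first two. $\square$
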